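# Non-Euclidean Stochastic Convex Optimization: The Optimal Rate in Every Norm, and the Price of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization (SCO), one minimizes the expectation of a convex Lipschitz loss from $n$ i.i.d. samples. Outside the Euclidean setting, the known dimension-free guarantees rely on uniform convexity or uniform smoothness of the underlying space. The known lower bounds come from linear losses. The two agree for $\ell_p$-setups, but they can be arbitrarily far apart in general.

We close this gap for every norm and every compact convex feasible set. For 1-Lipschitz losses, the minimax excess risk lies between $\mathfrak R_n/6$ and $2\mathfrak R_n$, where $\mathfrak R_n$ is the Rademacher complexity of linear functions. The optimal algorithm averages arbitrary empirical minimizers over subsamples. It uses no regularizer and does not need to know the norm. The same algorithm attains the optimal strong gap for saddle-point problems and monotone variational inequalities.

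Under differential privacy (DP), we show that the optimal excess risk is, up to constants, $\mathfrak R_n$ plus the optimal private *empirical* error. Finally, we show that optimal rates in linear time are impossible for general norms: first-order methods can need polynomially many queries in the dimension where a constant number of samples suffices.

## 1 Introduction

Let $f(x,z)$ be a loss that is convex and Lipschitz in $x$ with respect to some norm. Given $n$ independent draws from a distribution, SCO asks for a point whose expected loss is nearly minimal. Empirical risk minimization (ERM) asks the same for the average loss on the sample. We write DP-SCO and DP-ERM for the private versions.

Bassily, Guzmán and Nandi [BGN21] and Asi et al. [AFKT21] determined the rates of DP-SCO in several $\ell_p$-setups. Each rate is the sum of a statistical term and a privacy term. For general $d$-dimensional spaces, [BGN21] controls both terms through the *regularity constant* $\kappa$ of the dual norm, which measures its uniform smoothness. Gopi et al. [GLLST23] sharpened these bounds and removed the smoothness assumption on the loss. This leaves open which property of the geometry actually determines the rate.

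To our knowledge, the answer was unknown even without privacy. Mirror descent [NY83] is nearly optimal for *online* learning in every geometry, and its rate is governed by vector-valued martingales [SST11]. Statistical lower bounds involve only sums of *independent* vectors. The two match under additional assumptions on the space [Sri12], but not in general [Jam78].

Plain ERM does not close the gap. It can fail even in Hilbert space [SSSS10, Fel16], and its best guarantee for general norms has an additional term $\tilde O(d/n)$ [CLY24].

| Problem | Previous upper bound | This work (upper and lower bound) |
|---|---|---|
| SCO | $\min\{\mathfrak M_n,\ \mathfrak R_n+\tilde O(d/n)\}$ | $\mathfrak R_n$ |
| Saddle points, variational inequalities | $\sqrt{\kappa/n}$ | $\mathfrak R_n$ |
| $(\varepsilon,\delta)$-DP-SCO | $\sqrt{\kappa/n}+\frac{\sqrt{\kappa d\log(1/\delta)}}{\varepsilon n}$ | $\mathfrak R_n+{}$ optimal DP-ERM error $(\ast)$ |
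| $\varepsilon$-DP-SCO on the unit ball | $\mathfrak R_n+\tilde O\big(\frac{d}{\varepsilon n}\big)$ | $\mathfrak R_n+\min\{1,\frac{d}{\varepsilon n}\}$ |

*Table 1. Rates for an arbitrary norm, up to universal constants, with Lipschitz constant and diameter of order one, $\varepsilon\le1$ and $\delta\le n^{-1/2}$. Here $\mathfrak M_n$ is the rate of mirror descent with the best regularizer. $(\ast)$: the privacy parameters in the upper and lower bounds differ by constant factors.*

### 1.1 Overview of Results

Our main result is that **in every geometry, convex losses are statistically no harder than linear ones**. The notation is defined in Section 2.

*Case of minimization.* The minimax excess risk lies between $\frac16L_0\mathfrak R_n$ and $2L_0\mathfrak R_n$ (Theorems 4.1 and 4.5). A variant of the algorithm gives a high-probability guarantee (Theorem 4.3).

The algorithm is bagging [Bre96]: solve ERM on every subsample and average the solutions. The effect of one data point on this average is a first-order Fourier coefficient of a function on the Boolean cube. By duality, the norms of these coefficients add up to at most a Rademacher average. Independent signs therefore replace the martingales in the analysis of mirror descent.

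*Case of equilibrium problems.* For convex-concave saddle points and monotone variational inequalities, bagging has expected strong gap at most $7L_0\mathfrak R_n$ (Theorem 5.1). Stability of the output is not enough here, because the opponent's best response to it may be discontinuous. We handle this by averaging the opponent as well, in the analysis only.

*Case of private algorithms.* For $\varepsilon\le1$ and $\delta\le n^{-1/2}$, every private algorithm with empirical error $\alpha$ has excess population risk $O(\alpha+L_0\mathfrak R_n)$. A matching converse holds (Theorems 6.1 and 6.2). So the statistical term of DP-SCO is always $\mathfrak R_n$, and attaining it requires no algorithm beyond one for DP-ERM. For pure DP we obtain an explicit rate on the unit ball of any norm.

*Case of linear-time algorithms.* We construct setups of dimension $\tilde O(T^5)$ in which the optimal rate is $O(1/\sqrt n)$ for $n\le T^2$, yet every method with $T$ first-order queries has constant error (Theorem 7.1). The improvement over mirror descent can therefore be polynomial in the dimension.

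Two questions remain outside our results. We do not evaluate the optimal DP-ERM error for a general norm when $\delta>0$, and our private results cover minimization only.

*Other Related Work.* The route from stability and approximate empirical optimality to learning is due to [SSSS10]. Soloff, Barber and Willett [SBW24] proved that bagging stabilizes any algorithm with bounded real or Hilbert-space outputs, and they also considered other normed spaces. Lemma 3.1 is a version of their phenomenon that is sharp in every norm.

Bagging is an optimal PAC learner [Lar23], and Montasser [Mon26] applies it to adversarially robust learning of VC classes. The use of averaging to replace martingale type by Rademacher type is also central to [IvHV20].

Earlier strong-gap guarantees use mirror methods [JNT11] or recursive regularization [BGM24]. Section 6 uses the Bregman decomposition of [CLY24].

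## 2 Preliminaries

**Normed Spaces and Rademacher Complexity.** A *setup* is a $d$-dimensional normed space $(\mathbf E,\|\cdot\|)$, with dual norm $\|\cdot\|_*$, together with a compact convex set $\mathcal X\subseteq\mathbf E$ of diameter $M$. For independent uniform signs $\sigma_i$, define

$$\rho(n)=\max_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\ \mathbb E_\sigma\max_{x\in\mathcal X}\sum_{i=1}^n\sigma_i\langle g_i,x\rangle,\qquad \mathfrak R_n=\frac{\rho(n)}n .$$

If the dual space is $\kappa$-regular in the sense of [JN08, BGN21], then $\mathfrak R_n\le M\sqrt{\kappa/n}$. None of our proofs uses regularity.

**Proposition 2.1.** *In every setup:*

*(a) $\rho(n)$ is nondecreasing and $\mathfrak R_n$ is nonincreasing.*

*(b) $\rho(3n)\ge\frac32\rho(n)$ and $\mathfrak R_n\ge M/\sqrt{8n}$.*

*(c) If $g_1,\dots,g_k$ are independent random vectors in the dual unit ball and $k\le n$, then $\mathbb E\max_{x\in\mathcal X}\sum_i\langle g_i-\mathbb Eg_i,x\rangle\le2\rho(n)$.*

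*Proof.* (a) Appending a zero vector gives the first claim. The identity $\sum_{i\le n+1}\sigma_ig_i=\frac1n\sum_j\sum_{i\ne j}\sigma_ig_i$ gives $\rho(n+1)\le\frac{n+1}n\rho(n)$.

(b) Repeat each vector of an optimal $n$-tuple three times. A sum of three signs, conditioned on its own sign $s$, has mean $\frac32s$. Jensen's inequality gives the first claim. For the second, let every $g_i$ be the same norming functional of a diameter of $\mathcal X$. Then $\rho(n)\ge\frac M2\mathbb E|\sum_i\sigma_i|\ge\frac M2\sqrt{n/2}$, by Khintchine's inequality.

(c) Let $g_i'$ be independent copies. By Jensen's inequality and symmetry, the left side is at most $\mathbb E\max_x\sum_i\sigma_i\langle g_i-g_i',x\rangle$. Now use $\|g_i-g_i'\|_*\le2$. ∎

**Definition 2.2 (Differential Privacy [DMNS06]).** An algorithm $\mathcal A$ on $\mathcal Z^n$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ differing in one entry. It is $\varepsilon$-DP if this holds with $\delta=0$.

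**Stochastic Convex Optimization.** A *loss* is a map $f:\mathcal X\times\mathcal Z\to\mathbb R$ such that each $f(\cdot,z)$ is convex and $L_0$-Lipschitz. We do not assume smoothness. Write

$$F_{\mathcal D}(x)=\mathbb E_{z\sim\mathcal D}f(x,z),\qquad F_S(x)=\frac1n\sum_if(x,z_i),$$

and let $F_{\mathcal D}^*$ and $F_S^*$ be their minima over $\mathcal X$. The expected excess population risk and the worst-case empirical error of an algorithm are

$$\mathcal R_{\mathcal D}[\mathcal A]=\mathbb E_{S\sim\mathcal D^n,\mathcal A}F_{\mathcal D}(\mathcal A(S))-F^*_{\mathcal D},\qquad \widehat{\mathcal R}[\mathcal A]=\sup_S\big(\mathbb E_{\mathcal A}F_S(\mathcal A(S))-F_S^*\big).$$

The minimax risk of the setup is $\mathsf{SCO}(n)=\sup_f\inf_{\mathcal A}\sup_{\mathcal D}\mathcal R_{\mathcal D}[\mathcal A]$. Restricting the infimum to $(\varepsilon,\delta)$-DP algorithms defines $\mathsf{SCO}_{\varepsilon,\delta}(n)$. Under the same restriction, $\mathsf{ERM}_{\varepsilon,\delta}(n)=\sup_f\inf_{\mathcal A}\widehat{\mathcal R}[\mathcal A]$.

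We assume that losses are integrable and that all selections are measurable.

## 3 Stability of Averages in Normed Spaces

This section shows that two kinds of averaging stabilize arbitrary $\mathcal X$-valued functions. The first is averaging over subsets. Throughout, $I$ denotes a uniformly random subset of the index set, unless it is explicitly fixed. For a family $(x_I)_{I\subseteq[N]}$ of points, put

$$x^{+j}=\mathbb E_I[x_I\mid j\in I],\qquad x^{-j}=\mathbb E_I[x_I\mid j\notin I].$$

**Lemma 3.1.** *For every family $(x_I)_{I\subseteq[N]}$ in $\mathcal X$,*

$$\sum_{j=1}^N\|x^{+j}-x^{-j}\|\le2\rho(N).$$

*Proof.* Let $\sigma_j=1$ if $j\in I$ and $\sigma_j=-1$ otherwise. Then $x^{+j}-x^{-j}=2\,\mathbb E_I[\sigma_jx_I]$. Choose $g_j$ in the dual unit ball with $\langle g_j,x^{+j}-x^{-j}\rangle=\|x^{+j}-x^{-j}\|$. These vectors depend on the whole family, but not on the random set $I$. Hence

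$$\sum_j\|x^{+j}-x^{-j}\|=2\,\mathbb E_I\sum_j\sigma_j\langle g_j,x_I\rangle\le2\rho(N).\qquad∎$$

The second kind is averaging over unobserved data. We abbreviate $I\cup\{j\}$ by $I+j$, and write $S_I=(z_i)_{i\in I}$.

**Lemma 3.2.** *Let $S=(z_1,\dots,z_n)$ have independent entries, let $w=w(S)\in\mathcal X$, and set $w_I=\mathbb E[w\mid S_I]$. For every fixed $I\subseteq[n]$,*

$$\sum_{j\notin I}\mathbb E\|w_{I+j}-w_I\|\le2\rho(n).$$

*Proof.* Condition on $S_I$ throughout, so that $w_I=\mathbb Ew$. For $j\notin I$, let $g_j$ be a norming functional of $w_{I+j}-w_I$. It is a function of $z_j$ alone, so the $g_j$ are independent. By the tower property,

$$\mathbb E\|w_{I+j}-w_I\|=\mathbb E\langle g_j,w\rangle-\langle\mathbb Eg_j,\mathbb Ew\rangle=\mathbb E\langle g_j-\mathbb Eg_j,w\rangle .$$

Sum over $j\notin I$ and apply Proposition 2.1(c). ∎

## 4 Stochastic Convex Optimization: Arbitrary Setups

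### 4.1 Bagged Empirical Risk Minimization

Fix any rule $\mathsf{solve}$ that maps a finite multiset of data points to a minimizer of its total loss over $\mathcal X$. Ties may be broken adversarially. On the empty multiset, the rule returns a fixed point of $\mathcal X$.

> **Algorithm 1.** $\mathcal A_{\mathsf{bag}}$: Bagged ERM
>
> **Require:** Dataset $S=(z_1,\dots,z_n)$.
>
> 1. For each $I\subseteq[n]$, compute $x_I=\mathsf{solve}(S_I)$.
> 2. Output $2^{-n}\sum_{I\subseteq[n]}x_I$.

Remark 4.4 gives a polynomial-time version.

**Theorem 4.1 (Accuracy Guarantee of $\mathcal A_{\mathsf{bag}}$).** *For every setup, loss and distribution,*

$$\mathcal R_{\mathcal D}[\mathcal A_{\mathsf{bag}}]\le2L_0\mathfrak R_n .$$

We derive the theorem from a deterministic leave-one-out inequality. Let $S_{-j}$ denote $S$ with its $j$-th entry removed.

**Lemma 4.2.** *For every $S=(z_1,\dots,z_N)$ and every $x\in\mathcal X$,*

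$$\frac1N\sum_{j=1}^N\big[f(\mathcal A_{\mathsf{bag}}(S_{-j}),z_j)-f(x,z_j)\big]\le2L_0\mathfrak R_N .$$

*Proof.* Let $x_I=\mathsf{solve}(S_I)$ for $I\subseteq[N]$. Since $x_I$ depends only on $S_I$, we have $\mathcal A_{\mathsf{bag}}(S_{-j})=x^{-j}$. By convexity, and then by the optimality of $x_I$,

$$\sum_jf(x^{+j},z_j)\le2\,\mathbb E_I\sum_{j\in I}f(x_I,z_j)\le2\,\mathbb E_I\sum_{j\in I}f(x,z_j)=\sum_jf(x,z_j).$$

By the Lipschitz property and Lemma 3.1, replacing each $x^{+j}$ by $x^{-j}$ increases the left side by at most $2L_0\rho(N)$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 to $N=n+1$ i.i.d. points, with $x$ a minimizer of $F_{\mathcal D}$. Each summand has expectation $\mathcal R_{\mathcal D}[\mathcal A_{\mathsf{bag}}]$, and $\mathfrak R_{n+1}\le\mathfrak R_n$. ∎

For a high-probability guarantee, we average once more, over prefixes of the dataset. This conversion from leave-one-out bounds is due to [ACSZ23].

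**Theorem 4.3 (High-Probability Guarantee).** *Let $k=\lceil n/2\rceil$, $\hat x_t=\mathcal A_{\mathsf{bag}}(z_1,\dots,z_t)$ and $\bar x=\frac1k\sum_{t=n-k}^{n-1}\hat x_t$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$F_{\mathcal D}(\bar x)-F^*_{\mathcal D}\le4L_0\mathfrak R_n+4L_0M\sqrt{\frac{\ln(2/\beta)}n}.$$

*Proof.* Let $x^*$ minimize $F_{\mathcal D}$. Set $Y_t=f(\hat x_t,z_{t+1})-f(x^*,z_{t+1})$, so that $|Y_t|\le L_0M$. Let $s=L_0M\sqrt{2k\ln(2/\beta)}$. All sums below run over $n-k\le t<n$.

We have $\mathbb E[Y_t\mid z_1,\dots,z_t]=F_{\mathcal D}(\hat x_t)-F_{\mathcal D}^*$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta/2$,

$$\sum_t\big(F_{\mathcal D}(\hat x_t)-F_{\mathcal D}^*\big)\le\sum_tY_t+s.$$

Next, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_{t+1}\}$ and by $z_{t+2},\dots,z_n$. These $\sigma$-algebras grow as $t$ decreases, and $Y_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the point $z_{t+1}$ is uniform in the multiset. Since $t+1\ge n/2$, Lemma 4.2 gives

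$$\mathbb E[Y_t\mid\mathcal G_t]\le\frac{2L_0\rho(t+1)}{t+1}\le4L_0\mathfrak R_n.$$

Azuma–Hoeffding in reverse time then gives $\sum_tY_t\le4kL_0\mathfrak R_n+s$ with probability at least $1-\beta/2$. Combine the two events, divide by $k$, and use the convexity of $F_{\mathcal D}$. ∎

**Remark 4.4 (Computation).** Suppose that $\mathsf{solve}$ minimizes the total loss only up to an additive error $\tau$. The proof of Lemma 4.2 then adds $2\tau/N$ to the bound.

It also suffices to average $B=dn$ independent random subsets. By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$. The sampled average is therefore within expected distance $M\sqrt{d/B}\le\sqrt8\,\mathfrak R_n$ of the exact one. So expected risk $O(L_0\mathfrak R_n)$ is attained with $dn$ calls to an approximate convex solver.

### 4.2 Lower Bound for SCO in Arbitrary Setups

Lower bounds from linear losses are standard; see [Sri12]. We need a version that loses only a universal constant at every sample size.

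**Theorem 4.5 (Lower Bound for SCO).** *In every setup there is a linear loss for which every algorithm has $\sup_{\mathcal D}\mathcal R_{\mathcal D}[\mathcal A]\ge\frac16L_0\mathfrak R_n$. Consequently,*

$$\tfrac16L_0\mathfrak R_n\ \le\ \mathsf{SCO}(n)\ \le\ 2L_0\mathfrak R_n .$$

*Proof.* Let $N=3n$, and let $g_1,\dots,g_N$ attain $\rho(N)$. Take $\mathcal Z=[N]\times\{\pm1\}$ and $f(x,(i,s))=-L_0s\langle g_i,x\rangle$. Draw $\sigma\in\{\pm1\}^N$ uniformly, and let $\mathcal D_\sigma$ be uniform on the pairs $(i,\sigma_i)$. Then $\mathbb E_\sigma F^*_{\mathcal D_\sigma}=-L_0\rho(N)/N$.

Let $J$ be the set of indices that occur in the sample. It has at most $n$ elements and is independent of $\sigma$. Given $J$, the signs outside $J$ are independent of the output $\hat x$. Therefore

$$\mathbb EF_{\mathcal D_\sigma}(\hat x)=-\frac{L_0}N\,\mathbb E\sum_{i\in J}\sigma_i\langle g_i,\hat x\rangle\ge-\frac{L_0\rho(n)}N.$$

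The average excess risk is thus at least $L_0(\rho(3n)-\rho(n))/(3n)$. Proposition 2.1(b) completes the proof. ∎

**Remark 4.6 (Banach spaces).** Theorems 4.1 and 4.5 extend to the unit ball of a separable Banach space, with an arbitrarily small additive error. One uses approximate minimizers from a countable dense set, and vectors that nearly attain $\rho$.

In this setting, $\mathfrak R_n\to0$ exactly when the space has nontrivial Rademacher type [Pis16]. This property therefore characterizes the learnability of SCO. Online learnability requires superreflexivity [SST11, Pis16]. In James's nonreflexive space of type 2 [Jam78], convex problems can thus be learned from i.i.d. data but not online.

## 5 Saddle Points and Variational Inequalities: Arbitrary Setups

We treat both problems in one framework. An *equilibrium problem* is a pair of functions $h,k:\mathcal X\times\mathcal X\times\mathcal Z\to\mathbb R$, continuous in their first two arguments, with the following properties:

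1. $h(u,w,z)$ is convex and $L_0$-Lipschitz in $u$.
2. $k(u,w,z)$ is concave and $L_0$-Lipschitz in $w$, and $h\le k$.
3. Every finite multiset $T$ of data has an *empirical solution*: a point $u$ with $\sum_{z\in T}k(u,w,z)\le0$ for all $w\in\mathcal X$.

Accuracy is measured by

$$\mathrm{Gap}(u)=\max_{w\in\mathcal X}\mathbb E_{z\sim\mathcal D}\,h(u,w,z).$$

We bound the expectation of this maximum over the sample, which is known as the *strong* gap. The two main examples are as follows.

*Saddle points.* Let $\mathcal X=\mathcal X_1\times\mathcal X_2$, normed by the sum of the two norms. Let $\phi(x,y,z)$ be convex in $x$, concave in $y$, and $L_0$-Lipschitz in each. For $u=(x,y)$ and $w=(x',y')$, take $h=k=\phi(x,y',z)-\phi(x',y,z)$. Empirical solutions exist by the minimax theorem, and $\mathrm{Gap}$ is the duality gap.

*Variational inequalities.* Let $A(\cdot,z)$ be continuous and monotone, with $\|A\|_*\le L_0$. Take $h=\langle A(w,z),u-w\rangle$ and $k=\langle A(u,z),u-w\rangle$. Monotonicity gives $h\le k$. Empirical solutions exist because a continuous variational inequality on a compact convex set is solvable [HS66].

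We run Algorithm 1 with $\mathsf{solve}$ returning an arbitrary empirical solution.

**Theorem 5.1 (Strong Gap of $\mathcal A_{\mathsf{bag}}$).** *For every setup, equilibrium problem and distribution,*

$$\mathbb E\,\mathrm{Gap}(\mathcal A_{\mathsf{bag}}(S))\le7L_0\mathfrak R_n.$$

Both examples include the case $h=\langle g(z),u-w\rangle$, which is linear minimization. By Theorem 4.5, the bound is optimal up to a constant for both.

*Proof.* Write $u_I=\mathsf{solve}(S_I)$ and $\hat u=\mathbb E_Iu_I$. Let $w=w(S)$ attain the maximum in $\mathrm{Gap}(\hat u)$, and let $w_I=\mathbb E[w\mid S_I]\in\mathcal X$.

Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent copy. Let $\hat u^{(j)}$ and $w^{(j)}$ be the output and the best response computed from $S^{(j)}$. In the $j$-th term of each sum below, $J$ is a uniform subset of $[n]\setminus\{j\}$, independent of the data.

*Step 1: empirical optimality.* Test the empirical solution $u_I$ against $w_I$. This gives $\sum_{j\in I}k(u_I,w_I,z_j)\le0$. Averaging over $I$ and $S$,

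$$\sum_j\mathbb E\,k(u_{J+j},w_{J+j},z_j)\le0 .$$

*Step 2: removing $z_j$ from the opponent.* By Lemma 3.2,

$$\sum_j\mathbb E\|w_{J+j}-w_J\|=2\,\mathbb E_I\sum_{j\notin I}\mathbb E\|w_{I+j}-w_I\|\le4\rho(n).$$

Since $k$ is Lipschitz in $w$, we get $\sum_j\mathbb E\,k(u_{J+j},w_J,z_j)\le4L_0\rho(n)$.

*Step 3: Jensen's inequality in both arguments.* Fix $J$. Both $u_{J+j}$ and $z_j$ are determined by $S_{J+j}$, and $\mathbb E[w^{(j)}\mid S_{J+j}]=w_J$. By the concavity of $k$ and the inequality $h\le k$,

$$\mathbb E\,h(u_{J+j},w^{(j)},z_j)\le\mathbb E\,k(u_{J+j},w_J,z_j).$$

The point $w^{(j)}$ does not depend on $J$, and $\mathbb E_Ju_{J+j}=u^{+j}$. Averaging over $J$ and using the convexity of $h$,

$$\sum_j\mathbb E\,h(u^{+j},w^{(j)},z_j)\le4L_0\rho(n).$$

*Step 4: removing $z_j$ from the output.* The point $u^{-j}$ is the same for $S$ and $S^{(j)}$. So $\hat u^{(j)}-u^{-j}$ has the same law as $\hat u-u^{-j}=\frac12(u^{+j}-u^{-j})$. By the triangle inequality and Lemma 3.1,

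$$\sum_j\mathbb E\|u^{+j}-\hat u^{(j)}\|\le\frac32\sum_j\mathbb E\|u^{+j}-u^{-j}\|\le3\rho(n).$$

Hence $\sum_j\mathbb E\,h(\hat u^{(j)},w^{(j)},z_j)\le7L_0\rho(n)$. Since $z_j$ is independent of $S^{(j)}$, each of these $n$ terms equals $\mathbb E\,\mathrm{Gap}(\hat u)$. ∎

## 6 Differentially Private SCO: Arbitrary Setups

### 6.1 From Empirical Error to Population Risk

The usual generalization bound for a private algorithm has an additive error of order $\varepsilon$, which is too weak to give optimal rates [BST14]. Earlier works therefore analyze particular algorithms, through uniform stability or single-pass arguments [BFTT19, AFKT21, BGN21, GLLST23].

For a *nonnegative* loss, however, privacy gives a multiplicative bound. Convexity lets us make the excess loss nonnegative by subtracting a linear function of mean zero.

**Theorem 6.1 (Accuracy of Any Private Algorithm).** *For every setup, loss, distribution and $(\varepsilon,\delta)$-DP algorithm $\mathcal A:\mathcal Z^n\to\mathcal X$,*

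$$\mathcal R_{\mathcal D}[\mathcal A]\le e^\varepsilon\big(\widehat{\mathcal R}[\mathcal A]+2L_0\mathfrak R_n\big)+3\delta L_0M .$$

*Proof.* Extend each loss to a convex $L_0$-Lipschitz function on $\mathbf E$ by $x\mapsto\min_{y\in\mathcal X}\{f(y,z)+L_0\|x-y\|\}$. Let $x^*$ minimize $F_{\mathcal D}$ over $\mathcal X$. There is $\mu\in\partial F_{\mathcal D}(x^*)$ with $\langle\mu,x-x^*\rangle\ge0$ on $\mathcal X$.

Every subgradient of an expectation of finite convex functions is the expectation of a measurable selection of their subgradients [Ber73]. So $\mu=\mathbb Eg(z)$ for some $g(z)\in\partial f(x^*,z)$. Define

$$\varphi(x,z)=\big[f(x,z)-f(x^*,z)-\langle g(z),x-x^*\rangle\big]+\langle\mu,x-x^*\rangle .$$

On $\mathcal X$ we have $0\le\varphi\le3L_0M$ and $\mathbb E_z\varphi(x,z)=F_{\mathcal D}(x)-F_{\mathcal D}^*$.

Let $S^{(i)}$ be $S$ with $z_i$ resampled. Condition on both datasets, apply Definition 2.2 to the events $\{x:\varphi(x,z_i)>t\}$, and integrate over $t\in[0,3L_0M]$. This gives

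$$\mathcal R_{\mathcal D}[\mathcal A]=\mathbb E\varphi(\mathcal A(S^{(i)}),z_i)\le e^\varepsilon\,\mathbb E\varphi(\mathcal A(S),z_i)+3\delta L_0M .$$

Now average over $i$, and use

$$\frac1n\sum_i\varphi(x,z_i)=F_S(x)-F_S(x^*)+\frac1n\sum_i\langle\mu-g(z_i),x-x^*\rangle .$$

At $x=\mathcal A(S)$, the difference $F_S(x)-F_S(x^*)$ has expectation at most $\widehat{\mathcal R}[\mathcal A]$. The last term has expectation at most $2L_0\mathfrak R_n$, by Proposition 2.1(c). ∎

### 6.2 Lower Bound for DP-SCO in Arbitrary Setups

The converse uses the resampling reduction of [BFTT19, Appendix C], with an accounting that loses only constants.

**Theorem 6.2 (Minimax Risk of DP-SCO).** *For every setup, $n\ge2$, $\varepsilon\le1$ and $\delta\le n^{-1/2}$,*

$$\max\Big\{\tfrac16L_0\mathfrak R_n,\ \mathsf{ERM}_{3\varepsilon,41\delta}(n)\Big\}\ \le\ \mathsf{SCO}_{\varepsilon,\delta}(n)\ \le\ 14L_0\mathfrak R_n+3\,\mathsf{ERM}_{\varepsilon,\delta}(n).$$

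*The same holds within any class of losses that contains the linear ones, such as the $L_1$-smooth losses.*

*Proof.* The upper bound follows from Theorem 6.1 and $\delta M\le\sqrt8\,\mathfrak R_n$. The first lower bound is Theorem 4.5.

For the second, let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let $\mathcal A'(S)$ run $\mathcal A$ on $n$ entries drawn from $S$ with replacement. Then $\widehat{\mathcal R}[\mathcal A']\le\sup_{\mathcal D}\mathcal R_{\mathcal D}[\mathcal A]$, so it remains to check the privacy of $\mathcal A'$.

Fix neighboring datasets and an event, which has probabilities $p$ and $p'$ under $\mathcal A'$. Let $K\sim\mathrm{Bin}(n,1/n)$ count the draws of the differing entry. Let $p_k,p_k'$ be the probabilities conditional on $K=k$, and note that $p_0=p_0'$. Redrawing those $k$ positions from the other entries, and using group privacy, gives

$$p_k\le e^{k\varepsilon}(p_0+k\delta),\qquad p_k'\ge e^{-k\varepsilon}p_0-k\delta .$$

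For $\varepsilon\le1$ we have $\mathbb Ee^{K\varepsilon}\le e^{2\varepsilon}$, $\mathbb E[Ke^{K\varepsilon}]\le e^{3\varepsilon}$ and $\mathbb Ee^{-K\varepsilon}\ge e^{-\varepsilon}$. Thus $p\le e^{2\varepsilon}p_0+e^{3\varepsilon}\delta$ and $p_0\le e^\varepsilon(p'+\delta)$. It follows that $p\le e^{3\varepsilon}p'+41\delta$.

Neither reduction changes the loss, which proves the last claim. ∎

For pure DP on a unit ball, the empirical term can be evaluated. The Euclidean case is in [ALD21]. Up to logarithmic factors, the upper bound below also follows from [BST14] and [CLY24].

**Corollary 6.3.** *Let $\mathcal X$ be the unit ball of any $d$-dimensional normed space, and let $\varepsilon\le1$. Then, with universal constants,*

$$\mathsf{SCO}_{\varepsilon,0}(n)\asymp L_0\Big(\mathfrak R_n+\min\Big\{1,\frac d{\varepsilon n}\Big\}\Big).$$

*Proof.* For the upper bound, sample from the density proportional to $e^{-\lambda F_S}$ on $\mathcal X$, with $\lambda=\varepsilon n/(2L_0M)$. This is the exponential mechanism, and it is $\varepsilon$-DP [BST14].

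Let $Z(\lambda)=\int_{\mathcal X}e^{-\lambda(F_S-F_S^*)}$. Contracting $\mathcal X$ toward a minimizer shows that $\lambda^dZ(\lambda)$ is nondecreasing. So the empirical error $-(\ln Z)'(\lambda)$ is at most $d/\lambda$. Apply Theorem 6.1, or output a fixed point if $d>\varepsilon n$.

For the lower bound, Theorem 4.5 gives the first term, and a packing argument gives the second. By a volume comparison, the ball contains $2^d$ points at mutual distance greater than $1/2$. When every sampled loss is zero, one of these points $v$ is within $1/4$ of the output with probability at most $2^{-d}$.

Now let each loss be $L_0\|x-v\|$ with probability $\theta=\min\{1,d/(8\varepsilon n)\}$, and zero otherwise. By group privacy, the output is within $1/4$ of $v$ with probability at most $2^{-d}e^{2\varepsilon n\theta}\le2/3$. The excess risk is therefore at least $L_0\theta/12$. ∎

Theorem 6.2 removes regularity from the statistical term only. The privacy term can depend on finer properties of the geometry. For instance, Stemmer and Tsfadia [ST26] give classes of VC dimension two whose private sample complexity is superlinear in their Littlestone dimension.

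## 7 Lower Bound for First-Order Methods

For $\ell_p$-setups with $1<p\le2$ and smooth losses, [BGN21] attains nearly optimal rates in linear time. We show that no such result holds for general norms and Lipschitz losses, even without privacy. A *first-order query* at $x\in\mathcal X$ returns the value and the subdifferential of one sampled loss.

**Theorem 7.1.** *For every $T\ge2$ there is a setup of dimension $O(T^5\log^3T)$ and diameter at most $2$ with the following properties.*

*(a) $\mathfrak R_n\le2/\sqrt n+1/T$ for all $n$.*

*(b) Every randomized algorithm that accesses the losses through at most $T$ first-order queries has expected excess risk at least $1/5$ on some 1-Lipschitz instance.*

For example, take $n=\lceil T^{1/c}\rceil$ for a fixed $c\ge1$. The optimal risk is $O(1/\sqrt n)$, while roughly $n^c$ gradient evaluations do not give vanishing risk.

The setup is a low-dimensional approximation of the set of monotone vectors with the sup norm. The proof is in Appendix A.

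## References

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.

[AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

[ALD21] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.

[Ber73] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. J. Optim. Theory Appl., 1973.

[BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.

[BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. NeurIPS 2024.

[BGN21] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization: Optimal rates in linear time. arXiv:2103.01278.

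[Bre96] L. Breiman. Bagging predictors. Machine Learning, 1996.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[CLY24] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS 2024.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS 2016.

[GLLST23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.

[HS66] P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. Acta Math., 1966.

[IvHV20] P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. Ann. of Math., 2020.

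[Jam78] R. C. James. Nonreflexive spaces of type 2. Israel J. Math., 1978.

[JN08] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. Preprint, 2008.

[JNT11] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[Lar23] K. G. Larsen. Bagging is an optimal PAC learner. COLT 2023.

[Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026 (cited from memory).

[NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[Pis16] G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press, 2016.

[SBW24] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability, JMLR 2024; and Stability via resampling: Statistical problems beyond the real line, preprint, 2024.

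[Sri12] K. Sridharan. *Learning from an Optimization Viewpoint.* PhD thesis, TTIC; arXiv version, 2012.

[SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR 2010.

[SST11] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS 2011.

[ST26] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.

## A Proof of Theorem 7.1

*Problem setup.* Let

$$m=T+1,\qquad \gamma=\frac1{4m},\qquad \eta=\frac\gamma8,\qquad K=128m^2,\qquad N=K^m.$$

For $\theta\in[N]$, define the step vector $s^\theta=(\mathbf 1[i\ge\theta])_{i=0}^N$.

Let $u^\theta$ be the indicator vector of the dyadic intervals containing $\theta$. Let $v^i$ be the indicator vector of the dyadic decomposition of $\{1,\dots,i\}$. Then $s^\theta_i=\langle u^\theta,v^i\rangle$, and these $2N+1$ vectors have squared Euclidean norm $O(\log N)$.

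By the Johnson–Lindenstrauss lemma, some linear map $\Pi$ into dimension $O(\eta^{-2}\log^3N)=O(T^5\log^3T)$ changes each of their inner products by at most $\eta$. Put $\tilde s^\theta=(\langle\Pi u^\theta,\Pi v^i\rangle)_{i=0}^N$.

Let $\mathbf E$ be the span of the vectors $\tilde s^\theta$, with the sup norm, and let $\mathcal X$ be their convex hull. This space has the required dimension. Every $x\in\mathcal X$ is within $\eta$ of a convex combination $y$ of step vectors, and such a $y$ is nondecreasing with entries in $[0,1]$. In particular, $M\le2$.

*Part (a).* By the Hahn–Banach theorem, each functional in the dual unit ball is represented by a vector in the $\ell_1$ unit ball. Replacing $\mathcal X$ by the convex hull of the step vectors changes the Rademacher average by at most $\eta n$.

The resulting average is convex in $(g_1,\dots,g_n)$, so it is maximized when each $g_i$ is a signed coordinate vector. After sorting these coordinates, it is at most the expected maximum of an $n$-step simple random walk. By Doob's inequality, this is at most $2\sqrt n$. Hence $\mathfrak R_n\le2/\sqrt n+\eta$.

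*Part (b).* We use a maximum of functions with decreasing offsets, as in the oracle lower bounds of [NY83]. Start from $[a_0,b_0]=[0,N]$. For $t=1,\dots,m$, split $[a_{t-1},b_{t-1}]$ into $K$ equal intervals, and let $[a_t,b_t]$ be a uniformly random one. Define

$$\ell_t(x)=\max\{x_{a_t},\,1-x_{b_t}\},\qquad f_t(x)=\max_{1\le r\le t}\{\ell_r(x)-r\gamma\}.$$

The instance is a point mass on the convex 1-Lipschitz loss $f_m$. At $\tilde s^{\,b_m}$ every $\ell_t$ is at most $\eta$, so $\min_{\mathcal X}f_m\le\eta-\gamma$.

Treat the algorithm's output as its $m$-th query. Consider a modified run in which the $t$-th query $x^t$ is answered using $f_t$. Then $x^t$ depends only on the algorithm's coins and the first $t-1$ intervals.

Choose a nondecreasing vector $y^t$ within $\eta$ of $x^t$ as above, as a function of $x^t$. The increment $y^t_{b_t}-y^t_{a_t}$ is nonnegative and has expectation at most $1/K$. By Markov's inequality and a union bound, with probability at least $1-2m/(K\gamma)=15/16$,

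$$y^t_{b_t}-y^t_{a_t}\le\gamma/2\qquad\text{for all }t\le m .$$

On this event, monotonicity gives, for every $r>t$,

$$\ell_r(x^t)\le\ell_t(x^t)+\gamma/2+2\eta<\ell_t(x^t)+\gamma .$$

So $f_m=f_t$ in a neighborhood of $x^t$, and the modified run coincides with the true one. On the same event,

$$f_m(x^m)\ge\ell_m(x^m)-m\gamma\ge\Big(\frac12-\frac\gamma4-\eta\Big)-\frac14 .$$

Subtracting $\eta-\gamma$ shows that the excess risk is at least $1/4$. Its expectation is therefore at least $15/64>1/5$, and some fixed choice of intervals attains this bound. ∎
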